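# An Exact Power Limit for Benjamini–Hochberg Procedures That Learn from Their Discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alishahi, Ehyaei and Shojaie proposed running the step-down Benjamini–Hochberg procedure on rejection regions that are grown from the previously rejected $z$-values. We ask which growth rules retain the false discovery rate (FDR) bound $\pi_0q$, and how much those rules can learn. We prove that the bound holds for all alternatives if and only if the rule is monotone, meaning that an additional $z$-value never cancels a discovery. We then find the exact asymptotic minimax power of monotone FDR controlling procedures, for each given distribution of the likelihood ratio. It has a closed form, and it is attained by an algorithm that sees only its own discoveries and knows nothing about the alternative. The region where the local FDR is below $\pi_0q$ can be learned in full, but the minimax power can be an arbitrarily small fraction of the oracle power. No growth rule is both valid and asymptotically optimal, even for two explicit normal mixtures.

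## 1 Introduction

Large testing problems often supply a vector of test statistics for each of $n$ hypotheses. Once these vectors are reduced to independent $p$-values, the procedure of Benjamini and Hochberg (BH) [2] controls the false discovery rate (FDR) at $\pi_0q$. Here $q$ is the nominal level and $\pi_0$ is the proportion of nulls. The best reduction, however, depends on the unknown alternative. In the mixture model $f=\pi_0f_0+\pi_1f_1$, the optimal rejection regions are level sets of the local false discovery rate $\mathrm{Lfdr}=\pi_0f_0/f$ [6, 18]. Plugging in an estimate of $f$ gives only asymptotic FDR control. A fixed family of nested regions [4] gives exact control but does not adapt.

Alishahi, Ehyaei and Shojaie (AES) [1] suggested growing the region gradually, using only the $z$-values that it already contains. Their Theorem 3 asserts that every such growth rule has FDR at most $\pi_0q$. Their Theorem 5 is used to conclude that a kernel-based rule approaches the oracle region. The proof of the first assertion treats the non-null counting process as deterministic. This is legitimate for fixed regions, but an adaptive region makes that process depend on the null $z$-values, and the assertion fails in general.

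Later methods learn in other ways. AdaPT masks the $p$-values [13], while BONuS [19] and AdaDetect [14] mix the data with a null sample. Su [17] allows the non-null $p$-values to depend on the nulls, at the price of the larger bound $q+q\log(1/q)$. Closest to our work are the sequential rejection principle for the familywise error rate [9] and the FDR theorem for monotone alpha-investing rules [11, Theorem 3.1]. Both show that a monotonicity condition is sufficient for error control. To our knowledge, neither the necessity of monotonicity nor its exact cost in power has been established for adaptive rejection regions.

In this paper we determine which growth rules are valid and what they can learn. Validity turns out to be equivalent to monotonicity in the set of $z$-values. The best asymptotic power that a monotone procedure can guarantee, without knowing where the signals lie, is

$$
\beta(f)=\int\frac{s^*}{\max\{s^*,\,1-qf/f_0\}}\,dF_1,
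\qquad\text{where}\qquad
\int\min\{s^*,\,1-qf/f_0\}\,dF_0=0. \tag{1}
$$

To interpret (1), suppose that each discovery earns null probability $q/n$, as in alpha-investing [8]. Places where $qf>f_0$ earn more than they cost. The oracle spends this surplus on the most promising of the remaining places. We show that a monotone procedure cannot do better, in the worst case, than to share it equally. This remains true if the procedure sees all of the data.

Section 2 characterizes the valid growth rules. Section 3 constructs a rule with power (1), and Section 4 proves the matching upper bound. Section 5 treats normal mixtures, and Section 6 discusses the scope of the results.

## 2 A Necessary and Sufficient Condition for FDR Control

Throughout, $0<q<1$, and the null law is $F_0=N(0,I_d)$, with density $f_0$. The data form a finite unlabelled set $Z\subset\mathbb R^d$. We write $Z+x$ and $Z-x$ for adding and removing a point. "Almost every $Z$" refers to Lebesgue measure at each cardinality. All maps are assumed measurable.

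The following is a pathwise form of Definition 1 of [1].

**Definition 1.** A *growth rule* is a function $T(x,Z)\in[0,1]$ whose regions $\mathcal R_t(Z)=\{x:T(x,Z)\le t\}$ satisfy

1. $F_0(\mathcal R_t(Z))=t$ for $0\le t\le1$;
2. $\mathcal R_t(Z+x)=\mathcal R_t(Z)$ for all $x\notin Z$ and $t\le T(x,Z)$.

Thus a $z$-value influences the regions only after they have reached it. Fix a *unit* $c>0$, which is $q/n$ when $n$ hypotheses are tested at level $q$. The step-down procedure rejects the set $D(Z)$ given by

$$
K(Z)=\min\{k\ge0:|Z\cap\mathcal R_{c(k+1)}(Z)|\le k\},\qquad
\Omega(Z)=\mathcal R_{c(K(Z)+1)}(Z),\qquad D(Z)=Z\cap\Omega(Z).
$$

Minimality of $K(Z)$ gives $|D(Z)|=K(Z)$, and

$$
F_0(\Omega(Z))=\min\{1,\,c(K(Z)+1)\}. \tag{2}
$$

More generally, a *procedure* is any map $D$ with $D(Z)\subset Z$, and we again write $K=|D|$.

**Definition 2.** A procedure is *valid up to size $N$*, with unit $c$, if $\mathrm{FDR}\le n_0c$ whenever $Z$ consists of at most $N$ independent $z$-values, of which $n_0$ are null and the others have arbitrary densities. It is *monotone up to size $N$* if $D(Y)\subset D(Z)$ for almost every $Z$ with $|Z|\le N$ and all $Y\subset Z$. Without a qualifier, these terms refer to all sizes.

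For $n$ hypotheses and $c=q/n$, the bound $n_0c$ is the BH bound. Including smaller sizes asks no more than Theorem 3 of [1] asserts, provided that the origin lies in no $\mathcal R_t$ with $t<1$. Indeed, that theorem allows non-null $z$-values at the origin, where the rule never sees them.

**Theorem 1.** *Let $N\le1/c$. For a growth rule, the following are equivalent.*

1. *It is valid up to size $N$.*
2. *It is monotone up to size $N$.*
3. *$F_0(\Omega(Y)\setminus\Omega(Z))=0$ for almost every $Z$ with $|Z|<N$ and all $Y\subset Z$.*

*If these hold for $N=\lfloor1/c\rfloor$, then the rule is valid and monotone at all sizes.*

The last statement covers any rule that uses $n$ and $q$ only through $q/n$ and obeys the BH bound for every $n$ and every level up to one. The proof uses three properties shared by all growth rules.

**Lemma 2.** *Let $x,y\notin Z$ be distinct.*

*(a) If $x\notin\Omega(Z)$, then $\Omega(Z+x)=\Omega(Z)$.*

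*(b) $x\in D(Z+x)$ if and only if $x\in\Omega(Z)$.*

*(c) If $x,y\in\Omega(Z)$, then $y\in\Omega(Z+x)$ or $x\in\Omega(Z+y)$.*

*In particular, $\Omega(D(Z))=\Omega(Z)$.*

*Proof of Lemma 2.* Let $p=T(x,Z)$. Before time $p$, the runs on $Z$ and $Z+x$ have the same regions and counts. If $x\notin\Omega(Z)$, both stop before $p$, which proves (a) and half of (b). Otherwise neither stops before $p$, so $\Omega(Z+x)\supset\mathcal R_p(Z+x)=\mathcal R_p(Z)$. This completes (b). It also gives (c), on naming the points so that $T(y,Z)\le T(x,Z)$. Finally, by (a) and (b), deleting an unrejected point leaves $\Omega$ unchanged. ∎

*Proof of Theorem 1.* Statements 2 and 3 are equivalent by Lemma 2(b) and Fubini's theorem.

That 2 implies 1 is the usual leave-one-out argument. Let $z_i$ be null and $Y=Z-z_i$. If $z_i$ is rejected, then $K(Z)\ge K(Y)+1$ almost surely. By Lemma 2(b) and (2), the contribution of $z_i$ to the FDR is at most

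$$
\mathbb E\left[\frac{1\{z_i\in\Omega(Y)\}}{K(Y)+1}\right]
=\mathbb E\left[\frac{F_0(\Omega(Y))}{K(Y)+1}\right]\le c.
$$

Now assume 1. Take one null, and let the non-nulls be uniform on small cubes of equal size. Shrinking the cubes and applying the Lebesgue differentiation theorem gives

$$
\int_{\Omega(Y)}\frac{dF_0(x)}{K(Y+x)}\le c
\qquad\text{for almost every }Y\text{ with }|Y|<N. \tag{3}
$$

Call $Y$ *closed* if $D(Y)=Y$. For a closed $Y$, the domain in (3) has mass $c(|Y|+1)$, while the integrand is at least $1/(|Y|+1)$. Hence $K(Y+x)=|Y|+1$ for almost every $x\in\Omega(Y)$. By Fubini's theorem, almost every $Z$ with $|Z|\le N$ therefore has the property

$$
Y\subset Z\text{ closed},\quad x\in(Z\setminus Y)\cap\Omega(Y)
\quad\Longrightarrow\quad Y+x\text{ closed}. \tag{4}
$$

Fix such a $Z$, and put $\Gamma(Y)=Z\cap\Omega(Y)$. We claim that $\Gamma(Y)\subset\Gamma(Y+x)$ in the situation of (4). The points of $Y+x$ belong to $\Gamma(Y+x)$ by (4). Let $y$ be any other point of $\Gamma(Y)$. By Lemma 2(c), either $y\in\Omega(Y+x)$ or $x\in\Omega(Y+y)$. In the second case, two applications of (4) show that $Y+y+x$ is closed, and Lemma 2(b) again gives $y\in\Omega(Y+x)$. This proves the claim.

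Next let $Y\subset Z$ be arbitrary. Start from the closed set $D(Y)$, which has the same final region as $Y$. Add points of $Z$ one at a time, always taking a point in the final region of the current set. The sets remain closed and $\Gamma$ increases. We end at a set $Y'$ such that no point of $Z\setminus Y'$ lies in $\Omega(Y')$. Lemma 2(a) gives $\Omega(Z)=\Omega(Y')$. Hence $D(Y)\subset\Gamma(Y)\subset\Gamma(Y')=D(Z)$, which is statement 2.

Finally, let $N=\lfloor1/c\rfloor$ and let $Y\subset Z$ have any size. If $K(Z)\ge N$, then $D(Z)=Z$. Otherwise $S=D(Z)$ has fewer than $N$ points, and no point of $Z\setminus S$ lies in $\Omega(S)$. By statement 3, for almost every $Z$, none lies in $\Omega(Y\cap S)$ either. Lemma 2(a) then gives $D(Y)=D(Y\cap S)\subset S$. So the rule is monotone at all sizes, and the leave-one-out argument gives validity. ∎

For a rule that fails, let $c<1/3$. Sweep a set $B$ of null mass $c$, and switch to the complement of $B$ on meeting the first $z$-value. Take one null, and one non-null near the end of the sweep of $B$. With probability close to $c$, the null is met first and is the only rejection. With probability close to $c$, both are rejected. The FDR approaches $3c/2$, whereas the BH bound is $c$.

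## 3 Valid Growth Rules for Multivariate $z$-Values

From now on, the $n$ observations are independent draws from $f=\pi_0f_0+\pi_1f_1$, and $c=q/n$. The *power* $\mathrm{Pow}_n(f)$ is the probability that $z_1$ is rejected, given that it is non-null. Write

$$
\ell=f/f_0,\qquad \delta=1-q\ell .
$$

We call $\delta$ the *deficit*. For $\pi_0>0$, the set $\{\delta<0\}$ equals $\{\mathrm{Lfdr}<\pi_0q\}$.

Let $A_t$ be the complement of a centered ball, with $F_0(A_t)=t$. We call $f$ *regular* if $\ell$ is continuous almost everywhere and $F(A_t)/t\to\infty$ as $t\to0$. The second condition lets a step-down procedure get started. Normal location mixtures other than $f_0$ are regular.

For regular $f$, the function

$$
H(s)=\int\min\{s,\delta\}\,dF_0
$$

is continuous and concave, with $H(0)<0<1-q=H(1)$. It therefore has a unique zero $s^*\in(0,1)$, and it is positive on $(s^*,1]$. Put $w=s^*/\max\{s^*,\delta\}$. Then $\beta(f)=\int w\,dF_1$ and $\int w\delta\,dF_0=0$.

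### 3.1 The Sharing Algorithm

Partition $\mathbb R^d$ into cells $C_1,\dots,C_m$ of null mass $1/m$, with $C_1=A_{1/m}$. We require that $m\to\infty$ and $m=o(n^{1/4})$, and that the diameter of the cell containing any fixed point tends to zero. Shells cut into sectors will do. For $0\le y\le1$, let $C_j(y)$ be the part of $C_j$ farthest from the origin that has null mass $y/m$, with $C_j(1)=C_j$.

In the algorithm, each discovery enlarges the explored part of its own cell, and the overflow from full cells is shared out. We consider two ways of sharing, indexed by $s\in[0,1]$:

$$
\text{equal: }\ b_j(s)=s,\qquad\quad
\text{radial: }\ b_j(s)=\max\{\min(s,1/m),\ mF_0(C_j\cap A_s)\}.
$$

> **Algorithm 1** (The sharing algorithm)
>
> **Initialization:** $S=\emptyset$.
>
> **Repeat** until $S$ no longer changes:
>
> 1. Set $v_j=mc\,(|S\cap C_j|+1\{j=1\})$ for each $j$.
> 2. Let $s$ be the smallest solution in $[0,1]$ of $\sum_j\min\{1-v_j,\,b_j(s)\}=0$.
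> 3. Set $y_j=\min\{1,\,v_j+b_j(s)\}$ and $G(S)=\bigcup_jC_j(y_j)$.
> 4. Replace $S$ by $Z\cap G(S)$.
>
> **Reject** $S$. (If $c(|S|+1)\ge1$, replace steps 1–3 by $G(S)=\mathbb R^d$.)

**Theorem 3.** *Both versions of Algorithm 1 are valid, monotone growth rules. For every regular $f$, the following hold as $n\to\infty$.*

1. *With equal sharing, $\mathrm{Pow}_n(f)\to\beta(f)$.*
2. *With radial sharing, if $F_0(\delta=0)=0$, then $F_0(\Omega(Z)\,\triangle\,\Omega^*)\to0$ in probability. Here $\Omega^*=\{\delta<0\}\cup A_{t^*}$, and $t^*$ is the largest solution of $\int_{A_t}\delta_+\,dF_0=\int\delta_-\,dF_0$.*

Before the proof, we comment on the two versions. Equal sharing is the minimax rule, as Section 4 will show. Radial sharing is preferable when large $z$-values are believed to be more promising. If $t\le qF(A_t)$, then $\int_{A_t}\delta\,dF_0\le0$, and so $t\le t^*$. Thus $\Omega^*$ contains the limiting region of BH applied to $\|z_i\|$, as well as the whole set $\{\delta<0\}$.

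Validity follows from a general construction, in the spirit of the order-independent growth model of Diaconis and Fulton [5].

**Lemma 4.** *Suppose that $G(S)$ increases with $S$, has null mass $c(|S|+1)$ when this number is less than one, and equals $\mathbb R^d$ otherwise. Then there is a valid, monotone growth rule for which $D(Z)$ is the smallest $S$ with $Z\cap G(S)\subset S$, and $\Omega(Z)=G(D(Z))$.*

*Proof of Lemma 4.* Let $S_k$ be the first $k$ points of $Z$ reached, with ties broken lexicographically. During the time interval $(ck,c(k+1)]$, grow the region from $G(S_{k-1})$ to $G(S_k)$ in order of decreasing norm, where $G(S_{-1})=\emptyset$. Any null set that this would reach at time $ck$ is postponed to the end of the sweep. If fewer than $k$ points have been reached by time $ck$, the procedure has stopped, and we sweep the remaining space in the same order. Each sweep depends only on points reached before it starts, so this is a growth rule.

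At termination, $D(Z)=S_K=Z\cap G(S_K)$. If $Z\cap G(S)\subset S$, induction gives $S_k\subset Z\cap G(S_{k-1})\subset S$, which proves minimality. For $Y\subset Z$, the set $S=D(Z)$ satisfies $Y\cap G(S)\subset S$, so $D(Y)\subset D(Z)$. Validity follows from Theorem 1. ∎

*Proof of Theorem 3.* The sum in step 2 is continuous and nondecreasing in $s$. It is nonpositive at $0$ and positive at $1$, so a smallest zero exists. Enlarging $S$ increases the $v_j$ and can only lower the sum. Hence $s$ and all the $y_j$ increase with $S$. Step 2 also says that $\sum_jy_j=\sum_jv_j$, so $F_0(G(S))=c(|S|+1)$. Lemma 4 now gives the first assertion.

For the limits, take $n$ so large that $c(n+1)<1$, and evaluate all quantities at termination. Then $S\cap C_j=Z\cap C_j(y_j)$. The sets $C_j(y)$ are intervals when $\mathbb R^d$ is ordered by cell and then by norm. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [15] therefore gives

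$$
v_j=mqF(C_j(y_j))+\xi_j,\qquad \max_j|\xi_j|=O_P(mn^{-1/2})=o_P(1/m). \tag{5}
$$

We first show that $C_1$ overflows. Let $\kappa_n=\inf_{0<t\le1/m}qF(A_t)/t$, which tends to infinity. If $y_1<1$, then $k=|S\cap C_1|+1$ satisfies $ck<1/m$ and $|Z\cap A_{ck}|<k$. For each fixed $k$ with $ck<1/m$, this count is binomial with mean at least $\kappa_nk$. Once $\kappa_n\ge2$, Chernoff's bound gives

$$
\mathbb P(y_1<1)\le\sum_{k\ge1}e^{-\kappa_nk/8}\longrightarrow0.
$$

By (5), $v_1\ge2$ with probability tending to one. On that event, the sum in step 2 is at most $-1+(m-1)/m<0$ for $s\le1/m$. Consequently $b_j(s)\ge1/m$ for all $j$.

By passing to subsequences, we may assume that, almost surely, this last bound holds eventually and $m\max_j|\xi_j|\to0$. Fix such an outcome, and a further subsequence along which $s\to s_\infty$. For $x\in C_j$, put $y_n(x)=y_j$ and $b_n(x)=b_j(s)+\xi_j>0$. Let $\delta_n(x)$ be the $F_0$-average of $\delta$ over $C_j(y_j)$. Then $\delta_n\to\delta$ almost everywhere. Step 3 and (5) read $y_n=\min\{1,\,y_n(1-\delta_n)+b_n\}$, whose solution is

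$$
y_n=\frac{b_n}{\max\{b_n,\delta_n\}}. \tag{6}
$$

Moreover, for every $\varphi\in L^1(F_0)$,

$$
\int_{\Omega(Z)}\varphi\,dF_0-\int y_n\varphi\,dF_0\longrightarrow0. \tag{7}
$$

This holds for bounded continuous $\varphi$ because the cells shrink, and it extends by density. Averaging (5) over $j$ gives $F_0(\Omega(Z))-qF(\Omega(Z))\to0$. By (7), it follows that $\int y_n\delta\,dF_0\to0$.

With equal sharing, (6) gives $y_n\delta\to\min\{s_\infty,\delta\}$ almost everywhere. Dominated convergence yields $H(s_\infty)=0$. Hence $s_\infty=s^*$ and $y_n\to w$ almost everywhere, and (7) gives $F_1(\Omega(Z))\to\beta(f)$. The limit does not depend on the subsequences, so this convergence holds in probability. By the DKW inequality, the fraction of non-nulls rejected is $F_1(\Omega(Z))+O_P(mn^{-1/2})$. Bounded convergence proves part 1.

With radial sharing, $b_n$ tends to the indicator of $A_{s_\infty}$ almost everywhere. Since $\delta\le1$, (6) shows that $y_n$ tends to the indicator of $\{\delta<0\}\cup A_{s_\infty}$. Therefore $\int_{A_{s_\infty}}\delta_+\,dF_0=\int\delta_-\,dF_0$. All solutions of this equation give the set $\Omega^*$, up to a null set. Applying (7) to the indicators of $\Omega^*$ and its complement proves part 2. ∎

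## 4 Minimax Power of Monotone Procedures

A rule designed for one known $f$ can simply use the level sets of $\ell$. To measure what can be learned, we fix the strength of the signals and leave their location unknown. Let $\mathcal M(f)$ consist of the regular densities $g$ that equal $f$ outside a bounded set and for which $g/f_0$ has the same law under $F_0$ as $\ell$. Every such $g$ is a mixture with the same $\pi_0$. It has the same oracle power as $f$, and $\beta(g)=\beta(f)$.

**Theorem 5.** *Let $f$ be regular. For each $n$, let $D_n$ be any monotone procedure that is valid with unit $q/n$. Then*

$$
\inf_{g\in\mathcal M(f)}\ \liminf_{n\to\infty}\mathrm{Pow}_n(g)\le\beta(f).
$$

*In particular, this holds for every sequence of valid growth rules. Algorithm 1 with equal sharing attains equality for all regular $f$ simultaneously.*

The idea is that a monotone procedure which spends on a promising place must continue to do so when all less promising places are raised to the same level. Its surplus must then cover all of them. Random symmetrization is used in a similar way for cross-monotonic cost sharing in [10]. The resulting allocation has the form of the uniform rule of fair division [16].

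We first need a substitute for (2) that applies to general procedures. For nonnegative $h\in L^1(F_0)$, let $\Pi_h$ be a Poisson process with intensity $nh\,dF_0$. With $D=D_n$ and $\epsilon=n^{-1/3}$, define

$$
u_h(x)=\mathbb P\big(x\in D(\Pi_h+x)\big),\qquad U_h(x)=\frac1\epsilon\int_0^\epsilon u_{h+t}(x)\,dt.
$$

**Lemma 6.** *Under the assumptions of Theorem 5, $u_h\le U_h\le U_{h'}$ almost everywhere whenever $h\le h'$. Moreover,*

$$
\int U_h\,(1-qh)\,dF_0\le n^{-1/3}\left\{1+\Big(1+\int h\,dF_0\Big)^{1/2}\right\}.
$$

*Proof of Lemma 6.* The first assertion follows from monotonicity and the coupling $\Pi_h\subset\Pi_{h'}$.

For the second, define $\Omega(Z)=\{x:x\in D(Z+x)\}$. The derivation of (3) used only validity, so (3) holds for this $\Omega$ at all sizes. Let

$$
a(Z)=F_0(\Omega(Z)),\qquad \Delta(Z)=\int\{K(Z+x)-K(Z)\}\,dF_0(x).
$$

The last integrand is nonnegative almost everywhere. For almost every $Z$, the Cauchy–Schwarz inequality and (3) give

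$$
a^2\le c\int_{\Omega(Z)}K(Z+x)\,dF_0(x)\le c\,(aK+\Delta).
$$

Hence $a\le cK+\sqrt{c\Delta}$. Mecke's formula [12, Theorem 4.1] gives $\mathbb EK(\Pi_h)=n\int u_hh\,dF_0$. Taking expectations, we obtain

$$
\int u_h(1-qh)\,dF_0\le\{c\,\mathbb E\Delta(\Pi_h)\}^{1/2}. \tag{8}
$$

Increasing $t$ adds points with law $F_0$ to $\Pi_{h+t}$ at rate $n$. Therefore

$$
n\int_0^\epsilon\mathbb E\Delta(\Pi_{h+t})\,dt=\mathbb EK(\Pi_{h+\epsilon})-\mathbb EK(\Pi_h)\le n\Big(1+\int h\,dF_0\Big).
$$

Apply (8) to $h+t$, average over $t\in[0,\epsilon]$, and use Jensen's inequality. This bounds $\int U_h(1-qh)\,dF_0$ by $q\epsilon+\{c(1+\int h\,dF_0)/\epsilon\}^{1/2}$, which proves the lemma. ∎

*Proof of Theorem 5.* The last two assertions follow from the first, by Theorems 1 and 3. To prove the first, fix $s\in(s^*,1)$ and $0<\eta<H(s)/4$.

*Step 1: a finite set of alternatives.* Divide each axis into $L$ intervals of equal standard normal probability. This gives boxes of null mass $\gamma=L^{-d}$. Call a box *good* if it is bounded and the oscillation of $\ell$ on it is at most $\eta$. Since $\ell$ is continuous almost everywhere, we can fix $L$ so that the union $B$ of the other boxes has $F_0(B)+F(B)\le\eta$.

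Put $h=(1+\eta)\sup_Q\ell$ on each good box $Q$, and $h=(1+\eta)\ell$ on $B$. Then

$$
h\ge(1+\eta)\ell,\qquad\int(h-\ell)\,dF_0\le3\eta.
$$

Let $Q_1,\dots,Q_M$ be the good boxes on which $qh<1$. Order them so that the values of $h$ satisfy $h_1\ge\dots\ge h_M$, and put $\delta_k=1-qh_k>0$. Then

$$
\gamma\sum_{k=1}^M\min\{s,\delta_k\}-\int(qh-1)_+\,dF_0
\ \ge\ \int\min\{s,1-qh\}\,dF_0-F_0(B)\ \ge\ H(s)-4\eta>0. \tag{9}
$$

For a permutation $\sigma$ of $\{1,\dots,M\}$, move each $Q_k$ onto $Q_{\sigma(k)}$ by a translation in the coordinates $\Phi(x_1),\dots,\Phi(x_d)$, where $\Phi$ is the standard normal distribution function. This map preserves $F_0$. It carries $\ell$ and $h$ to functions $\ell^\sigma$ and $h^\sigma$, and $g^\sigma=\ell^\sigma f_0$ belongs to $\mathcal M(f)$.

*Step 2: one constraint for each box.* Let $\sigma$ be uniformly random. Let $\omega_k$ be the expected $F_0$-average of $U_{h^\sigma}$ over $Q_{\sigma(k)}$, and put $a_k=\delta_k\omega_k\le\delta_k$.

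Form $h^{\sigma,k}\ge h^\sigma$ by raising the values on $Q_{\sigma(k+1)},\dots,Q_{\sigma(M)}$ to $h_k$. By Lemma 6, the expected average of $U_{h^{\sigma,k}}$ over $Q_{\sigma(i)}$ is at least $\omega_i$. The function $h^{\sigma,k}$ depends only on $\sigma(1),\dots,\sigma(k-1)$. Given these, each $Q_{\sigma(i)}$ with $i\ge k$ is uniform among the remaining boxes. The expected averages for $i\ge k$ are therefore equal, and so all are at least $\omega_k$.

Apply the inequality of Lemma 6 to $h^{\sigma,k}$ and average over $\sigma$. Outside the boxes $Q_i$, the integrand is at least $-(qh-1)_+$. Thus

$$
\gamma\Big\{\sum_{i<k}a_i+(M-k+1)a_k\Big\}\le\int(qh-1)_+\,dF_0+O(n^{-1/3}).
$$

Write $a_i^*=\min\{s,\delta_i\}$. By (9), for all large $n$,

$$
\sum_{i<k}a_i+(M-k+1)a_k\le\sum_{i=1}^Ma_i^*,\qquad k=1,\dots,M. \tag{10}
$$

*Step 3: equal sharing is optimal under (10).* We claim that $X_k=\sum_{i\le k}(a_i^*-a_i)$ is nonnegative for every $k$. Suppose that $X_{k-1}\ge0$. If $\delta_k\le s$, then $a_k\le a_k^*$ and $X_k\ge0$. Otherwise $a_i^*=s$ for all $i\ge k$, and (10) gives

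$$
a_k\le s+\frac{X_{k-1}}{M-k+1}\le a_k^*+X_{k-1}.
$$

Again $X_k\ge0$, which proves the claim.

The weights $(h_k-\pi_0)/\delta_k$ are nonnegative and nonincreasing in $k$. Summation by parts therefore gives

$$
\sum_k\omega_k(h_k-\pi_0)\le\sum_k\Psi_s(h_k),\qquad\text{where}\quad
\Psi_s(v)=\frac{s\,(v-\pi_0)}{\max\{s,1-qv\}}.
$$

On the remaining good boxes $\Psi_s(h)=h-\pi_0$, and $\int_Bh\,dF_0\le2\eta$. Also $\Psi_s$ is Lipschitz on $[\pi_0,\infty)$. Hence, for a constant $C_s$ that does not depend on $\eta$,

$$
\mathbb E_\sigma\int U_{h^\sigma}(h^\sigma-\pi_0)\,dF_0\le\int\Psi_s(\ell)\,dF_0+C_s\eta. \tag{11}
$$

*Step 4: return to $n$ observations.* Since $h^\sigma\ge(1+\eta)\ell^\sigma$, we can couple $\Pi_{h^\sigma}$ to contain $n-1$ independent draws from $g^\sigma$, except on an event of probability $o(1)$. Monotonicity gives

$$
\pi_1\mathrm{Pow}_n(g^\sigma)\le\int u_{h^\sigma}(\ell^\sigma-\pi_0)\,dF_0+o(1)
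\le\int U_{h^\sigma}(h^\sigma-\pi_0)\,dF_0+o(1).
$$

There are finitely many permutations, so one of them minimizes the power for infinitely many $n$. For this permutation, $\pi_1\liminf_n\mathrm{Pow}_n(g^\sigma)$ is at most the right side of (11). Let $\eta\to0$ and then $s\downarrow s^*$. The bound tends to $\int\Psi_{s^*}(\ell)\,dF_0=\pi_1\beta(f)$. ∎

### 4.1 Comparison with the Oracle

Suppose that $f$ is regular and that $\ell$ has a continuous law under $F_0$. The function $\lambda\mapsto\int_{\ell>\lambda}\delta\,dF_0$ decreases continuously on $[0,1/q]$ from $1-q$ to a negative value. So there is a $\lambda<1/q$ for which $O=\{\ell>\lambda\}$ satisfies $F_0(O)=qF(O)$. This is the oracle region at the BH level $\pi_0q$, which is the target in Section 4.1 of [1].

**Corollary 7.** *For every such $f$, we have $\beta(f)<F_1(O)$. For each $q$, the infimum of $\beta(f)/F_1(O)$ over such $f$ is zero.*

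*Proof.* Both $v=w$ and $v=1_O$ satisfy $\int v\,dF=q^{-1}\int v\,dF_0$. Hence $\beta(f)/F_1(O)=\int w\,dF_0/F_0(O)$. Since $w>0$ everywhere and $F_0(\ell<\lambda)>0$,

$$
0<\int(1_O-w)(\ell-\lambda)\,dF_0=(q^{-1}-\lambda)\Big\{F_0(O)-\int w\,dF_0\Big\}.
$$

This proves the strict inequality.

For the second assertion, let $\pi_0=1/2$ and let $\varepsilon$ be small. Choose a regular $f$, with a continuous law of $\ell$, as follows. On $A_{\varepsilon^2}$, let $\delta\le0$ with integral $-\varepsilon^2$. On an adjacent shell of null mass $\varepsilon$, let $\varepsilon/2\le\delta\le\varepsilon$. Elsewhere, let $1/2\le\ell\le1$.

The first two pieces form an upper level set of $\ell$ with nonpositive total deficit, so $F_0(O)\ge\varepsilon$. On the other hand, $H(s)\ge s/2-\varepsilon^2$ for $0\le s\le1-q$, so $s^*\le2\varepsilon^2$. It follows that $\int w\,dF_0\le\{5+2/(1-q)\}\varepsilon^2$, and the ratio is $O(\varepsilon)$. ∎

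## 5 Examples with Normal Mixtures

In the first simulation scenario of [1], $q=0.1$, $\pi_0=0.8$, and the non-null mean has length $2$. In the coordinate $x$ along that mean, $\delta=0.92-0.02e^{2x-2}$. An approximate evaluation of (1) gives $s^*\approx0.002$ and $\beta(f)\approx0.18$, against an oracle power of about $0.32$. These values do not depend on $d$.

Theorem 5 uses discontinuous alternatives, and it requires validity beyond size $n$. Neither is needed to rule out the oracle. Let $d=1$ and $q=0.1$, write $\phi$ for the standard normal density, and set

$$
f^{(1)}(x)=0.9\,\phi(x)+0.1\,\phi(x-4),\qquad
f^{(2)}(x)=0.8\,\phi(x)+0.1\,\phi(x-4)+0.1\,\phi(x+2).
$$

Let $O_1$ and $O_2$ be the corresponding oracle regions.

**Theorem 8.** *Consider any sequence of growth rules in which the $n$th is valid up to size $n$ with unit $q/n$. For at least one $j\in\{1,2\}$, the quantity $F_0(\Omega(Z)\,\triangle\,O_j)$ does not tend to zero in probability under $f^{(j)}$.*

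*Proof.* The function $\ell^{(1)}$ is increasing, and $\ell^{(2)}$ is convex and unbounded in both directions. Thus $O_1=(r_1,\infty)$ and $O_2=I\cup(r_2,\infty)$, where $I=(-\infty,-a)$. The numbers $a,r_1,r_2$ are positive because $F_0(O_j)\le q$. We first show that

$$
F_0(I)>qF^{(2)}(I). \tag{12}
$$

The upper level set of $\ell^{(2)}=0.8+0.1e^{4x-8}+0.1e^{-2x-2}$ at the level $\ell^{(2)}(-2.5)<3$ is $(-\infty,-2.5)\cup(r,\infty)$, with $2.7<r<2.75$. The integral of the deficit over its left piece is

$$
0.92\,\Phi(-2.5)-0.01\,\Phi(-0.5)-0.01\,\Phi(-6.5)\in(0.002,\,0.003).
$$

Over its right piece, the integral is at most $0.92\,\Phi(-2.7)-0.01\,\Phi(1.25)<-0.005$. The total is negative, so $O_2$ contains this level set. The deficit is positive on $[-2.5,-a]$, and (12) follows.

By (12), the interval $(r_2,\infty)$ has negative total deficit under $f^{(2)}$. The same is true under $f^{(1)}$, since $f^{(1)}\ge f^{(2)}$ on $[0,\infty)$. Hence $r_2>r_1$ and $O_2\setminus O_1=I$.

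Now suppose that both convergences hold. Couple samples $Z^{(1)}$ and $Z^{(2)}$ maximally, index by index, drawing the two values independently when they differ. Every nonnegative point of $Z^{(2)}$ then belongs to $Z^{(1)}$. Let $S_j=D(Z^{(j)})$. By (2), $|S_j|/n\to F^{(j)}(O_j)$ in probability. This limit is at most $0.2/(1-q)<1/4$, because $F^{(j)}(O_j)\le F_0(O_j)+0.2$.

We next check that $S_j$ is close to $Z^{(j)}\cap O_j$. Let $Y^{(j)}$ be the sample without its last observation. By Lemma 2(b),

$$
\mathbb E|S_j\setminus O_j|=n\,\mathbb EF^{(j)}\big(\Omega(Y^{(j)})\setminus O_j\big).
$$

Theorem 1 gives $D(Y^{(j)})\subset S_j$. When $|S_j|<n$, it therefore also gives $\Omega(Y^{(j)})\subset\Omega(Z^{(j)})$ up to a null set. So the expectation above is $o(n)$. Comparing cardinalities, we see that $S_j$ and $Z^{(j)}\cap O_j$ differ in $o_P(n)$ points. It follows that $|S_2\setminus S_1|\le nF^{(2)}(I)+o_P(n)$.

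Given which coupled values coincide, the distinct points of the two samples have a joint density. Also $|S_1\cup S_2|<n$ with probability tending to one. On that event, Theorem 1 shows that $\Omega(S_1\cup S_2)$ contains $\Omega(S_1)\cup\Omega(S_2)$ up to a null set. By (2),

$$
F_0\big(\Omega(S_2)\setminus\Omega(S_1)\big)\le c\,|S_2\setminus S_1|.
$$

Letting $n\to\infty$ gives $F_0(I)\le qF^{(2)}(I)$, which contradicts (12). ∎

Both densities are analytic. Hence no growth rule, however it estimates the density, has both properties sought in Theorems 3 and 5 of [1].

## 6 Discussion

A step-down BH procedure that learns from its discoveries keeps the BH bound exactly when it is monotone. Monotone rules can find every place that pays for itself, namely the set $\{\mathrm{Lfdr}<\pi_0q\}$. They cannot, in general, find the best use of the surplus, and (1) is the resulting minimax power. Theorem 5 does not assume a growth rule, so access to the unrejected $z$-values does not raise this value.

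The bound also applies to hypotheses that arrive over time. Fischer, Xu and Ramdas [7] study procedures that may add rejections later but never withdraw one. If such a procedure ignores the order of arrival, it is monotone in our sense. If it is also valid, Theorem 5 limits its power.

The assumptions matter in three ways.

- Necessity in Theorem 1 uses the equality $F_0(\mathcal R_t)=t$, the factor $\pi_0$ in the bound, and non-nulls with different laws. All three are part of the formulation in [1]. The theorem does not constrain rules that leave null probability unspent or that aim only at the level $q$.
- Theorem 5 concerns monotone procedures that ignore labels. It does not restrict sample splitting or methods such as AdaDetect.
- If validity is required only up to size $n$, Theorem 8 still excludes the oracle, but we have not determined the exact minimax power in that larger class.
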